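# How Long Must a Forgetting Window Be? Tight Regret Bounds for Online Zeroth-Order Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The online black-box prompt tuner AOZPT (Fang et al., 2026) builds each step from the last $w$ two-point gradient estimates and discards the older ones. We ask how much such a window can speed up learning, and determine the answer up to absolute constants. We consider smooth, strongly convex streams in dimension $d$ with condition number $\kappa$, and all time-invariant window rules that are differentiable at the origin. The best possible dynamic regret per unit of initial gap and variation is
$$\Theta\Big(d\sqrt\kappa+\frac{d^2\kappa}{d+w}\Big).$$
Thus a window gains at most a constant factor until it is longer than the dimension, and it accelerates fully exactly when $w\gtrsim d\sqrt\kappa$. Quadratically tapered weights attain the bound and tolerate bounded adversarial noise. The lower bound rests on a Harnack inequality that the randomness of the two-point estimator strengthens by a factor $d$. We also show that no tuning of AOZPT accelerates, and that its recommended nearly flat weights become slower as the window grows.

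## 1 Introduction

Online black-box prompt tuning adjusts a low-dimensional vector from a stream of noisy loss values. Fang et al. (2026) propose AOZPT for this task. It is an Adam-like method whose moments use only the last $w$ two-point estimates, so that stale data stop influencing the prompt. Their bound improves as the window grows, and they suggest a long window with nearly equal weights.

That bound concerns a local regret in which gradients are averaged over the same window that the algorithm uses. Enlarging $w$ therefore changes the yardstick together with the method. This leaves a basic question: **against a fixed yardstick, what is a window of length $w$ worth?**

Two reference points are classical. On a fixed strongly convex loss, zeroth-order gradient descent halves its error in $O(d\kappa)$ rounds. An accelerated method, whose step depends on the entire history, needs $O(d\sqrt\kappa)$ rounds (Nesterov & Spokoiny, 2017). We determine the whole curve between these points, for drifting losses.

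Our contributions are the following.

- **An optimal window.** We give fixed weights whose dynamic regret, under noisy feedback, has the coefficient in Table 1 with no logarithmic factors.
- **A matching lower bound.** It covers every time-invariant window rule that is differentiable at the origin, including adaptive rules and rules with arbitrary matrix weights.
- **The limits of AOZPT.** Its coefficient is $\Omega(d\kappa)$ for all hyperparameters, and $\Omega((d+w)\kappa)$ for nearly flat weights.

Table 1: Dynamic regret per unit of initial gap and variation. The AOZPT rows assume $\kappa\ge300$.

| | $w\le d$ | $d\le w\le d\sqrt\kappa$ | $w\ge d\sqrt\kappa$ |
|---|---|---|---|
| Best window rule | $\Theta(d\kappa)$ | $\Theta(d^2\kappa/w)$ | $\Theta(d\sqrt\kappa)$ |
| AOZPT, any tuning | $\Omega(d\kappa)$ | $\Omega(d\kappa)$ | $\Omega(d\kappa)$ |
| AOZPT, $\alpha^w\ge1/2$ | $\Omega(d\kappa)$ | $\Omega(w\kappa)$ | $\Omega(w\kappa)$ |

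## 2 Related Works

### 2.1 Windows and dynamic regret

Windowed local regret is due to Hazan et al. (2017), and the version used for AOZPT to Aydore et al. (2019). Hallak (2026) shows that the former can be sublinear while dynamic regret is linear, even for convex losses. We therefore use dynamic regret with the variation budget of Besbes et al. (2015). For smooth, strongly convex losses, Zhao & Zhang (2021) bound it linearly in the variation, using order $\kappa$ exact gradients per round. Our learner sees two noisy values per round.

### 2.2 Memory and acceleration

Heavy-ball momentum can fail to accelerate under multiplicative noise (Kidambi et al., 2018). Yarotsky & Velikanov (2025) study stochastic methods with finitely many buffers. Their condition on summed noise propagators is the analogue of our Lemma 4.6(b), but their buffers can retain arbitrarily old gradients. Song et al. (2026) study the mean-square stability of zeroth-order gradient descent, momentum and Adam.

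With exact gradients, Anagnostides & Panageas (2022) analyze steps that combine finitely many past gradients. Kuruzov et al. (2026) show that windows of order $\sqrt\kappa$, holding gradients and steps, suffice to accelerate subspace optimization. Periodic restarts give offline rates similar to our upper bound (Fercoq & Qu, 2020), but they need a clock. We know of no earlier tight trade-off between window length, dimension and conditioning.

Our upper bound combines linear coupling (Allen-Zhu & Orecchia, 2017) with a passivity argument in the spirit of Lessard et al. (2016). The lower bound builds on the polynomial viewpoint of Arjevani et al. (2016), the conformal map of gain-margin theory (see Wu et al., 2024), and Rivlin's (1960) growth bound for zero-free polynomials. The new ingredients are Lemmas 4.5 and 4.7.

## 3 Method

### 3.1 Online two-point feedback

The losses $f_1,f_2,\dots:\mathbb R^d\to\mathbb R$ are fixed in advance, and $d\ge2$. In round $t$ the learner plays $z_t$ and draws an independent uniform unit vector $u_t$. It observes noisy values $\tilde f_t^\pm$ of $f_t(z_t\pm\mu u_t)$ and forms
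$$g_t=d\,\frac{\tilde f_t^+-\tilde f_t^-}{2\mu}\,u_t=d\big(\langle\nabla f_t(z_t),u_t\rangle+e_t\big)u_t. \tag{1}$$
The second equality defines the error $e_t$. This is the estimator of AOZPT multiplied by $d$. We set $g_t=0$ for $t\le0$.

### 3.2 Window rules

A **window rule of length $w$** is a Borel map $\Phi:(\mathbb R^d)^w\to\mathbb R^d$ that is differentiable at the origin. It updates
$$z_{t+1}=z_t-\Phi(g_t,\dots,g_{t-w+1}).$$
The map may depend on all parameters of the problem class.

AOZPT is the rule
$$\Phi=\frac{\eta\,\mathbf m_t}{\sqrt{\mathbf v_t+\epsilon}},\qquad \mathbf m_t=\frac1{W}\sum_{i=0}^{w-1}\alpha^i\,\frac{g_{t-i}}d,\qquad W=\sum_{i=0}^{w-1}\alpha^i .$$
Here $\mathbf v_t$ is the corresponding $\beta$-weighted average of coordinatewise squares, $\eta,\epsilon>0$, and $\alpha,\beta\in(0,1]$.

### 3.3 The tapered window

Define the **speed-up**
$$N=\min\big\{\sqrt\kappa,\ \max\{1,w/d\}\big\}.$$
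Our rule takes a full gradient step and adds a small momentum term, whose weights vanish quadratically at the old end of the window.

---
**Algorithm 1** Tapered-window zeroth-order descent

**Input:** smoothness $L$, condition number $\kappa$, window length $w$, radius $\mu$, start $z_1$.

Set $n=0$ if $w<d$, and $n=\lfloor dN\rfloor$ otherwise. Set $b_j=\dfrac{(n-j)^2}{4Ld^2(n+1)^2}$.

**For** $t=1,2,\dots$, play $z_t$, form $g_t$ by (1), and compute
$$x_t=z_t-\frac{g_t}{Ld},\qquad p_t=\sum_{j=0}^{n-1}b_j\,g_{t-j},\qquad z_{t+1}=x_t-p_t .$$

---

Since $n\le w$, this is a linear window rule of length $w$. We put $x_0=z_1$ and $p_0=0$.

## 4 Analysis

### 4.1 Definitions

**Definition 4.1. Dynamic regret and variation:** Let $z_t^*$ minimize $f_t$, and let $G_t=f_t-f_t(z_t^*)$. Put
$$\mathrm{Reg}_T=\sum_{t=1}^TG_t(z_t),\qquad D=G_1(z_1),\qquad V_T=\sum_{t=2}^T\sup_z|f_t(z)-f_{t-1}(z)|.$$
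The variation $V_T$ is the one used by Fang et al.

**Definition 4.2. Regret coefficient:** Suppose $e_t\equiv0$. Then $\tau(\Phi)$ is the least $\tau\in[1,\infty]$ such that
$$\mathbb E\,\mathrm{Reg}_T\le\tau\,(D+V_T)$$
for every horizon, every start and every stream satisfying Assumption 4.3.

### 4.2 Assumptions

**Assumption 4.3. Curvature:** Each $f_t$ has an $L$-Lipschitz gradient and is $\sigma$-strongly convex, where $\sigma=L/\kappa$.

**Assumption 4.4. Bounded noise:** Each observed value is within $\Delta$ of the true one. The errors in round $t$ may depend on $u_1,\dots,u_t$.

Together these give $|e_t|\le\nu:=L\mu/2+\Delta/\mu$. On quadratics with $\Delta=0$, we have $e_t=0$ for every $\mu$.

### 4.3 Lemmas

The first lemma supplies an energy function for the tapered window.

**Lemma 4.5. Window energy:** *Run Algorithm 1 with $w\ge d$. Let $K=2n/(Ld^2)$ and $k=1/(Ld)+\sum_{j=0}^{n-1}b_j$. Then $K/32\le k\le K$. There are vectors $y_t$ and numbers $\Psi_{t-1}\ge0$, determined before round $t$, with $y_1=z_1$ and $\Psi_0=0$, such that*
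$$\|z_t-y_t\|^2\le\tfrac{2}{49}K\Psi_{t-1},\qquad \|4np_{t-1}\|^2\le3K\Psi_{t-1}, \tag{2}$$
*and, for every $v\in\mathbb R^d$,*
$$\langle g_t,z_t-v-4np_{t-1}\rangle-\frac K2\|g_t\|^2\le\frac{\|y_t-v\|^2-\|y_{t+1}-v\|^2}{2k}+\Psi_{t-1}-\Big(1+\frac3{4n}\Big)\Psi_t. \tag{3}$$

For the remaining lemmas, rescale so that $L=1$, and fix a window rule with $\tau=\tau(\Phi)<\infty$. Let $A_0,\dots,A_{w-1}\in\mathbb R^{d\times d}$ be its partial derivatives at the origin. For complex $\zeta$, define
$$A(\zeta)=\sum_{i=0}^{w-1}A_i\zeta^{i+1},\qquad F=\frac{A}{1-\zeta},\qquad P_\lambda=(1-\zeta)I+\lambda A,\qquad Q_\lambda=\lambda P_\lambda^{-1}A .$$
Let $Q_{\lambda,j}$ be the Taylor coefficients of $Q_\lambda$ at $0$.

**Lemma 4.6. Signal and noise:** *For every $\lambda\in[1/\kappa,1]$ and $|\zeta|<1$, the matrix $P_\lambda(\zeta)$ is invertible, and:*

*(a) $\|P_\lambda(\zeta)^{-1}\|_{\rm op}^2\le\tau/(1-|\zeta|)$.*

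*(b) $\sum_j\|Q_{\lambda,j}\|_{\rm F}^2\le2$, and hence $\|Q_\lambda(\zeta)\|_{\rm F}^2\le2/(1-|\zeta|)$.*

*(c) If $0<\delta\le1$ and $P_\lambda(1-\delta)$ has an eigenvalue of modulus at most $C\delta$, then $\tau\ge1/(C^2\delta)$.*

By invertibility, the eigenvalues $\omega_1(\zeta),\dots,\omega_d(\zeta)$ of $F(\zeta)$ lie in the slit plane $\mathcal S=\mathbb C\setminus[-\kappa,-1]$.

**Lemma 4.7. Harnack inequality under two-point noise:** *If $h$ is positive and harmonic on $\mathcal S$, and $0<\delta\le1/d$, then*
$$\frac1d\sum_{i=1}^dh\big(\omega_i(1-\delta)\big)\le\frac{36\,h(0)}{d\,\delta}.$$

The ordinary Harnack inequality gives only $2h(0)/\delta$. The extra factor $1/d$ is why the window must be longer than the dimension.

**Lemma 4.8. Gain bound:** *If $1\le M\le\sqrt\kappa/36$, then*
$$\Big|\det P_1\Big(1-\frac1{dM}\Big)\Big|^{1/d}\le36^2e^5\,\frac Md .$$

### 4.4 The regret analysis for window rules

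Below, $c>0$ denotes an absolute constant.

**Theorem 4.9. Upper bound:** *Under Assumptions 4.3 and 4.4, Algorithm 1 satisfies, for every $T$,*
$$\mathbb E\,\mathrm{Reg}_T\le900\,\frac{d\kappa}{N}\,(D+V_T)+\frac{8d\nu^2}{\sigma}\,T .$$
*Here $\nu$ may be any bound on $|e_t|$. For $\Delta>0$ and $\mu=\sqrt{2\Delta/L}$, the last term is $16d\kappa\Delta T$.*

**Theorem 4.10. Lower bound:** *For all $d\ge2$, $w\ge1$ and $\kappa\ge1$, every window rule of length $w$ has $\tau(\Phi)\ge c\,d\kappa/N$. Consequently,*
$$\inf_\Phi\tau(\Phi)=\Theta\Big(d\sqrt\kappa+\frac{d^2\kappa}{d+w}\Big).$$

**Theorem 4.11. AOZPT does not accelerate:** *If $\kappa\ge300$, then for all $\eta,\epsilon,\alpha,\beta,w$,*
$$\tau(\mathrm{AOZPT})\ge c\,\kappa\max\{d,\ W\alpha^{2w}\}.$$

*Remark* 4.12. If $\alpha^w\ge1/2$, then $W\alpha^{2w}\ge w/8$. For $d\le w\le d\sqrt\kappa$, nearly flat weights therefore lose a factor $\Omega((w/d)^2)$ against tapered weights on the same window. This does not contradict the analysis of Fang et al., which concerns a different regret.

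**Proof skeleton of Theorems 4.9–4.11:** For the upper bound, convexity bounds the regret by the left side of (3), which telescopes against a slowly moving comparator. For the lower bound, stability at every curvature confines the spectrum of $F$ to $\mathcal S$. Lemma 4.7 then limits its typical size to $(d\delta)^{-2}$ at distance $\delta\le1/d$ from $1$. Once $\delta<1/w$, the finite window allows further growth only in proportion to $1/\delta$. Progress at curvature $1/\kappa$ needs a gain of order $\kappa$, which therefore takes a time scale $1/\delta\gtrsim d\kappa/N$. Exponential weights do worse because they resonate. Full proofs are in Appendix A.

## 5 Discussion

### 5.1 Extensions

**Variation alone is as costly.** Let $\kappa\ge4$, $\lambda\in[2\sigma,L/2]$ and $z_1\neq0$. Take $f_t=f=\lambda\|z\|^2/2$ for $t\ge2$, and
$$f_1(z)=f(z)-2\lambda\|z_1\|^2\sin\frac{\langle z-z_1,z_1\rangle}{2\|z_1\|^2}.$$
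This stream is admissible, with $D=0$, $g_1=0$ and $V_T=4f(z_1)$. The proof of Theorem 4.10 uses only the regret on such quadratics $f$. Applied with $\kappa/4$ in place of $\kappa$, it gives the same lower bound on streams with $D=0$.

**Exact gradients.** If $g_t=\nabla f_t(z_t)$, the optimal coefficient is $\Theta(\sqrt\kappa+\kappa/w)$ in every dimension. For the upper bound, replace $d$ by $1$ in Algorithm 1 and its proof. For the lower bound, use the ordinary Harnack inequality in place of Lemma 4.7, and replace $d$ by $1$ in $N$ and in the choices of $\delta$.

### 5.2 Scope

The lower bounds examine only a neighborhood of a minimizer. They therefore also apply to bounded non-convex losses that equal our quadratics near a global minimum.

They are not information-theoretic. Step-size schedules, and rules that are not differentiable at the origin, lie outside the model. The upper bound needs strong convexity, and we do not claim that its noise term is optimal. The constants are not optimized, and we report no experiments.

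## 6 Conclusion

A window of $w$ two-point estimates is worth a speed-up of order $w/d$, clipped to $[1,\sqrt\kappa]$. No adaptive scaling or matrix weighting within the class improves on this order. A quadratic taper attains it, while the truncated exponential weights of AOZPT gain at most a constant factor.

# A Convergence Analysis

## A.1 Notation

We write $\nabla_t=\nabla f_t(z_t)$, and $\mathbb E_t$ for expectation given the history before $u_t$ is drawn. Eigenvalues are counted with multiplicity. We use $\mathbb E\,u_tu_t^\top=I/d$, the bound $\sup|G_t-G_{t-1}|\le2\sup|f_t-f_{t-1}|$, and Schur's inequality $\sum_i|\lambda_i(X)|^2\le\|X\|_{\rm F}^2$.

## A.2 Proofs for the upper bound

**Proof of Lemma 4.5.** Since $w\ge d$, we have $n\ge d$. Write $b_j=b(n-j)^2$ for $-1\le j\le n$, where $b=1/(4Ld^2(n+1)^2)$. For $0\le j\le n$ and $i=n-j$, define
$$r_j=4n(b_{j-1}-b_j)-b_j=b\,(8ni+4n-i^2).$$
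Then $r_j\ge7b_j\ge0$. For $j\ge1$ we also have $r_j\le8n^2b$ and $r_{j-1}-r_j=b(8n-2i-1)\ge6nb$. Hence
$$r_{j-1}\ge\Big(1+\frac3{4n}\Big)r_j . \tag{4}$$
Telescoping gives
$$k+\sum_{j=0}^nr_j=\frac1{Ld}+4nb_{-1}=\frac{d+n}{Ld^2}\le K. \tag{5}$$
Moreover, $k\ge b\,n(n+1)(2n+1)/6\ge n/(16Ld^2)=K/32$.

Let $S_t^j=g_t+\dots+g_{t-j+1}$, with $S_t^0=0$. Define
$$y_t=z_t-\sum_{j=1}^nb_jS_{t-1}^j,\qquad s_t=\sum_{j=1}^nr_jS_{t-1}^j,\qquad \Psi_t=\frac12\sum_{j=1}^nr_j\|S_t^j\|^2 .$$
Since $S_t^j-S_{t-1}^j=g_t-g_{t-j}$, the update gives $y_{t+1}=y_t-kg_t$. Summation by parts gives
$$4np_{t-1}=\sum_{j=1}^n(r_j+b_j)S_{t-1}^j,\qquad\text{so}\qquad z_t-4np_{t-1}=y_t-s_t .$$
By Cauchy–Schwarz and (5), $\sum_jr_j\|S_{t-1}^j\|\le\sqrt{2K\Psi_{t-1}}$. Together with $b_j\le r_j/7$ and $2(8/7)^2<3$, this proves (2).

For (3), first note that
$$\langle g_t,y_t-v\rangle=\frac{\|y_t-v\|^2-\|y_{t+1}-v\|^2}{2k}+\frac k2\|g_t\|^2 .$$
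Next, $S_t^{j+1}=S_{t-1}^j+g_t$ and (4) give
$$\begin{aligned}\langle g_t,s_t\rangle&=\frac12\sum_{j=0}^nr_j\big(\|S_t^{j+1}\|^2-\|S_{t-1}^j\|^2-\|g_t\|^2\big)\\&\ge\Big(1+\frac3{4n}\Big)\Psi_t-\Psi_{t-1}-\frac{\|g_t\|^2}2\sum_{j=0}^nr_j .\end{aligned}$$
Subtract the second relation from the first and apply (5). ∎

**Proof of Theorem 4.9.** Let $c_t=\langle\nabla_t,u_t\rangle+e_t$, so that $x_t=z_t-c_tu_t/L$ and $\|g_t\|=d|c_t|$. Smoothness gives $f_t(x_t)-f_t(z_t)\le-(c_t^2-2c_te_t)/(2L)$. The quantity $c_t^2-2c_te_t$ equals $\langle\nabla_t,u_t\rangle^2-e_t^2$, and it is at least $c_t^2/2-2e_t^2$. Therefore
$$f_t(x_t)-f_t(z_t)\le\min\Big\{\frac{\nu^2-\langle\nabla_t,u_t\rangle^2}{2L},\ \ \frac{\nu^2}L-\frac{\|g_t\|^2}{4Ld^2}\Big\}. \tag{6}$$

*Case $w<d$.* Here $z_{t+1}=x_t$ and $N=1$. Since $\|\nabla_t\|^2\ge2\sigma G_t(z_t)$, (6) gives
$$\mathbb E_tG_t(z_{t+1})\le\Big(1-\frac1{d\kappa}\Big)G_t(z_t)+\frac{\nu^2}{2L}.$$
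Summing yields $\mathbb E\,\mathrm{Reg}_T\le d\kappa(D+2V_T)+d\nu^2T/(2\sigma)$.

*Case $w\ge d$.* Now $dN/2\le n\le d\sqrt\kappa$, so $\sigma Kn\le2$. Put $\rho=\sigma k/4$. By Lemma 4.5,
$$2n\le1/\rho\le128\,d\kappa/N. \tag{7}$$

Define deterministic comparators by $\bar z_1=z_1^*$ and $\bar z_{t+1}=(1-\rho)\bar z_t+\rho z_t^*$. Let $\gamma_t=G_t(\bar z_t)$. Then $\gamma_1=0$, and convexity gives $\gamma_{t+1}\le(1-\rho)\gamma_t+2\sup|f_{t+1}-f_t|$. Thus
$$\sum_{t=1}^T\gamma_t\le2V_T/\rho. \tag{8}$$

Strong convexity, and convexity with $z_t=x_{t-1}-p_{t-1}$, give
$$G_t(z_t)-\gamma_t+\frac\sigma2\|z_t-\bar z_t\|^2\le\langle\nabla_t,z_t-\bar z_t\rangle,\qquad G_t(z_t)-G_t(x_{t-1})\le-\langle\nabla_t,p_{t-1}\rangle .$$
Add to the first inequality $4n$ times the second and $4n$ times (6). With $\ell_t=z_t-\bar z_t-4np_{t-1}$, we obtain
$$G_t(z_t)-\gamma_t+\frac\sigma2\|z_t-\bar z_t\|^2+4n\big(G_t(x_t)-G_t(x_{t-1})\big)\le\langle\nabla_t,\ell_t\rangle-\frac K2\|g_t\|^2+\frac{4d\nu^2}\sigma, \tag{9}$$
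where we used $n/L\le d/\sigma$.

The vector $\ell_t$ is known before $u_t$ is drawn, so $\mathbb E_t|\langle u_t,\ell_t\rangle|\le\|\ell_t\|/\sqrt d$. By (1),
$$\langle\nabla_t,\ell_t\rangle\le\mathbb E_t\langle g_t,\ell_t\rangle+\sqrt d\,\nu\|\ell_t\|.$$
Young's inequality, (2) and $\sigma Kn\le2$ give
$$\sqrt d\,\nu\|\ell_t\|\le\frac\sigma4\|z_t-\bar z_t\|^2+\frac{\Psi_{t-1}}{2n}+\frac{4d\nu^2}\sigma,\qquad \frac\sigma4\|z_t-\bar z_t\|^2\ge\frac\sigma8\|y_t-\bar z_t\|^2-\frac{\Psi_{t-1}}{49n}.$$
Insert these bounds into (9), and apply (3) with $v=\bar z_t$. Since $\sigma/8=\rho/(2k)$ and $\frac12+\frac1{49}\le\frac34$,
$$\begin{aligned}\mathbb E\,G_t(z_t)\le{}&\gamma_t+\frac{8d\nu^2}\sigma+4n\,\mathbb E\big[G_t(x_{t-1})-G_t(x_t)\big]+\Big(1+\frac3{4n}\Big)\mathbb E[\Psi_{t-1}-\Psi_t]\\&+\frac1{2k}\,\mathbb E\big[(1-\rho)\|y_t-\bar z_t\|^2-\|y_{t+1}-\bar z_t\|^2\big].\end{aligned}$$

Sum over $t\le T$. The differences of $G_t$ sum to at most $D+2V_T$, and the differences of $\Psi_t$ to at most $0$. For the last line, use
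$$(1-\rho)\|y_{t+1}-\bar z_{t+1}\|^2-\|y_{t+1}-\bar z_t\|^2\le\frac{\|\bar z_{t+1}-\bar z_t\|^2}\rho=\rho\|\bar z_t-z_t^*\|^2\le\frac{k\gamma_t}2$$
and $\|y_1-\bar z_1\|^2/(2k)\le D/(4\rho)$. This gives
$$\mathbb E\,\mathrm{Reg}_T\le\frac54\sum_t\gamma_t+4n(D+2V_T)+\frac D{4\rho}+\frac{8d\nu^2T}\sigma\le\frac{7(D+V_T)}\rho+\frac{8d\nu^2T}\sigma,$$
by (7) and (8). Finally, $7/\rho\le896\,d\kappa/N$. ∎

## A.3 Proofs for the lower bounds

**Proof of Lemma 4.6.** On the constant stream $f_t=\lambda\|z\|^2/2$, Definition 4.2 gives
$$\sum_{t\ge1}\mathbb E\|z_t\|^2\le\tau\|z_1\|^2 . \tag{10}$$
Taking $z_1=0$ shows that $\Phi(0)=0$.

Start the rule at $sz_1$, divide its iterates by $s$, and let $s\to0$. By induction on $t$, for every sequence of directions the rescaled iterates converge to those of
$$z_{t+1}=z_t-\lambda\sum_{i=0}^{w-1}A_i(z_{t-i}+\xi_{t-i}),\qquad \xi_t=(d\,u_tu_t^\top-I)z_t .$$
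Terms with nonpositive index are zero. By Fatou's lemma, these linear iterates also satisfy (10).

The $\xi_t$ are martingale differences. From $\mathbb E[\langle u,z\rangle^2uu^\top]=(\|z\|^2I+2zz^\top)/(d(d+2))$, we get
$$\mathbb E_t\,\xi_t\xi_t^\top=\frac d{d+2}\|z_t\|^2I+\frac{d-2}{d+2}z_tz_t^\top\succeq\frac12\|z_t\|^2I .$$
As formal power series, the recursion reads
$$\sum_tz_t\zeta^{t-1}=P_\lambda^{-1}z_1-Q_\lambda\sum_t\xi_t\zeta^{t-1}.$$
Write $P_\lambda^{-1}=\sum_jX_j\zeta^j$. Orthogonality of martingale differences gives
$$\mathbb E\|z_t\|^2\ge\|X_{t-1}z_1\|^2+\frac12\sum_{s<t}\|Q_{\lambda,t-s}\|_{\rm F}^2\,\mathbb E\|z_s\|^2 .$$

Sum over $t$. For $z_1\ne0$, the sum $\sum_t\mathbb E\|z_t\|^2$ is positive and finite, so $\sum_j\|Q_{\lambda,j}\|_{\rm F}^2\le2$. Also $\sum_jX_j^\top X_j\preceq\tau I$, by (10). Hence $\sum_jX_j\zeta^j$ converges in the unit disc and inverts $P_\lambda$ there. Cauchy–Schwarz gives the pointwise bounds in (a) and (b), and (c) follows from (a). ∎

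**Proof of Lemma 4.7.** Normalize $h(0)=1$. The map $q\mapsto q/(1-q)$ sends the unit disc onto $\{\operatorname{Re}\omega>-1/2\}\subset\mathcal S$. By the Herglotz representation,
$$h\Big(\frac q{1-q}\Big)=1+2\operatorname{Re}\sum_{j\ge1}h_jq^j\quad(|q|<1),\qquad |h_j|\le1 .$$
For every $\omega\in\mathcal S$, with $q=\omega/(1+\omega)$, it follows that
$$h(\omega)\ge1+2\operatorname{Re}(h_1q)-8|q|^2. \tag{11}$$
Indeed, if $|q|\le1/2$, the terms with $j\ge2$ total at most $4|q|^2$ in absolute value. If $|q|\ge1/2$, the right side of (11) is nonpositive.

The eigenvalues of $Q_1=(I+F)^{-1}F$ are $\omega_i/(1+\omega_i)$. On the unit disc, define
$$H(\zeta)=\sum_ih(\omega_i(\zeta))-d-2\operatorname{Re}\big(h_1\operatorname{tr}Q_1(\zeta)\big).$$
This function is harmonic. To see this near $\zeta_0$, write $h=\operatorname{Re}\psi$ on disjoint discs around the distinct eigenvalues of $F(\zeta_0)$, with $\psi$ holomorphic. The first sum is then $\operatorname{Re}\operatorname{tr}\psi(F(\zeta))$.

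We have $H(0)=0$. By (11) and Schur's inequality, $H\ge-8\|Q_1\|_{\rm F}^2$. By Parseval's identity and Lemma 4.6(b), the negative part of $H$ has mean at most $16$ on each circle $|\zeta|=s<1$. By the mean value property, so does its positive part. Apply Poisson's formula and let $s\to1$, to get $H(1-\delta)\le32/\delta$.

Lemma 4.6(b) also gives $|\operatorname{tr}Q_1(1-\delta)|\le\sqrt{2d/\delta}$. Since $d\delta\le1$,
$$\frac1d\sum_ih(\omega_i(1-\delta))\le1+2\sqrt{\frac2{d\delta}}+\frac{32}{d\delta}\le\frac{36}{d\delta}.\qquad∎$$

**Proof of Lemma 4.8.** On $\mathcal S$, the function $(1+\omega)/(1+\omega/\kappa)$ omits $(-\infty,0]$ and the value $\kappa$. Its principal square root $\chi$ is therefore holomorphic, with $\operatorname{Re}\chi>0$, $\chi\ne\sqrt\kappa$ and $\chi(0)=1$. Let $Y=36M\le\sqrt\kappa$, and define
$$h=2\log\Big|1+\frac\chi Y\Big|+\log\Big|\frac{\sqrt\kappa+\chi}{\sqrt\kappa-\chi}\Big| .$$
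Both terms are positive and harmonic on $\mathcal S$, and
$$h(0)\le\frac2Y+\frac2{\sqrt\kappa-1}\le\frac5Y .$$

Solving for $\omega$ gives
$$1+\omega=\frac{(1-1/\kappa)\,\chi^2}{(1-\chi/\sqrt\kappa)(1+\chi/\sqrt\kappa)} .$$
Since $|\chi|\le Y|1+\chi/Y|$ and $|1+\chi/\sqrt\kappa|\ge1$, we have $|1+\omega|\le Y^2e^{h(\omega)}$.

At $\delta=1/(dM)$, Lemma 4.7 bounds the average of $h(\omega_i)$ by $5$. As $P_1(1-\delta)=\delta\,(I+F(1-\delta))$, we conclude that $|\det P_1(1-\delta)|^{1/d}\le\delta Y^2e^5$. ∎

**Proof of Theorem 4.10.** We may assume $\tau<\infty$.

We first show that $\tau\ge d/32$. For $d<8$ this follows from $\tau\ge1$. Otherwise take $\delta=8/d$. By Lemma 4.6(b) and Schur's inequality, $Q_1(1-\delta)$ has an eigenvalue of modulus at most $1/2$. At this point $\delta P_1^{-1}=I-Q_1$, so $P_1$ has an eigenvalue of modulus at most $2\delta$. Lemma 4.6(c) gives the claim, which settles the case $\kappa<36^2$.

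Now let $\kappa\ge36^2$, and put
$$M=\min\Big\{N,\frac{\sqrt\kappa}{36}\Big\},\qquad \delta_0=\frac1{dM},\qquad \delta=\frac{36^2M}{d\kappa}\le\delta_0 .$$
We claim that
$$|\det P_1(1-\delta)|\le e^d\,|\det P_1(1-\delta_0)|. \tag{12}$$
If $M=\sqrt\kappa/36$, then $\delta=\delta_0$ and there is nothing to prove. Otherwise $M=\max\{1,w/d\}$, so $\delta_0\le1/w$.

The polynomial $\det P_1$ has at most $dw$ roots $\zeta_j$, all with $|\zeta_j|\ge1$. For $s\in[0,1)$, the map $\zeta\mapsto1/(s-\zeta)$ sends $\{|\zeta|\ge1\}$ into the disc with diameter $[-1/(1-s),\,1/(1+s)]$. Hence
$$\frac{\partial}{\partial s}\log|\det P_1(s)|=\sum_j\operatorname{Re}\frac1{s-\zeta_j}\le dw .$$
Integrating over $[1-\delta_0,1-\delta]$ proves (12).

By (12) and Lemma 4.8, $P_1(1-\delta)$ has an eigenvalue of modulus at most $36^2e^6M/d=e^6\kappa\delta$. The matrix
$$P_{1/\kappa}(1-\delta)=(1-1/\kappa)\,\delta I+P_1(1-\delta)/\kappa$$
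therefore has one of modulus at most $(1+e^6)\delta$. Lemma 4.6(c) and $M\le N$ give
$$\tau\ge\frac{d\kappa}{36^2(1+e^6)^2N}.$$
The matching upper bound is Theorem 4.9 with $\nu=0$. ∎

**Proof of Theorem 4.11.** Assume $\tau<\infty$. Since $\mathbf v_t$ is quadratic in the estimates, $A_i=a\alpha^iI$ for some $a>0$. We treat $A,F,P_\lambda,Q_\lambda$ as scalars. Then
$$F(\zeta)=\frac{a\zeta\,(1-(\alpha\zeta)^w)}{(1-\zeta)(1-\alpha\zeta)},\qquad |Q_\lambda(\zeta)|^2\le\frac2{d(1-|\zeta|)}, \tag{13}$$
where the inequality is Lemma 4.6(b). That lemma also gives $a\le1$, because $Q_{1,1}=aI$.

Note that $1\le W\le w$ and $1-\alpha\le1/W$. Put $B=W\sqrt a\le W$ and $J=[\sqrt a/8,\sqrt a/4]$. Let $C\ge20\pi$ be a large absolute constant. If $B>C$, then $J$ has length at least $5\pi/(2w)$.

*Step 1: $\tau\ge\kappa/(4aW)$.* Let $\delta=aW/\kappa$. If $\delta>1$, use $\tau\ge1$. Otherwise $0<P_{1/\kappa}(1-\delta)\le2\delta$, and Lemma 4.6(c) applies.

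*Step 2: $aW=O(1/d)$.* Suppose first that $B\le C$, and let $\delta=aW/(2C^2)\le1/(2W)$. Since $\sum_{i<w}(i+1)\alpha^i\le W^2$,
$$A(1-\delta)\ge a(W-W^2\delta)\ge aW/2\ge\delta .$$
Thus $F(1-\delta)\ge1$ and $Q_1(1-\delta)\ge1/2$. By (13), $\delta\le8/d$, as required.

Now suppose $B>C$. Choose $\theta\in J\cap(2\pi/w)\mathbb Z$, and let $\zeta=(1-1/W)e^{i\theta}$. Then $s=1-(\alpha\zeta)^w$ is real and lies in $[1-1/e,1]$. Both $\zeta$ and $\alpha\zeta$ are within $2/W$ of $e^{i\theta}$, while $|1-e^{i\theta}|\ge\sqrt a/9$. Hence
$$F(\zeta)=-\frac{as}{2-2\cos\theta}\,\big(1+O(1/B)\big).$$
The curvature $\lambda=(2-2\cos\theta)/(as)$ lies in $[1/65,1]$ and satisfies $\lambda F(\zeta)=-1+O(1/B)$. For large $C$, this gives $|Q_\lambda(\zeta)|=\Omega(B)$. By (13), $B^2=O(W/d)$, that is, $aW=O(1/d)$.

*Step 3: $B\alpha^w\le C$.* Suppose not. Then $B>C$, so $J$ contains an interval $[\theta_1,\theta_1+\pi/(2w)]$ with $e^{iw\theta_1}=-1$. On the unit circle,
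$$F(e^{i\theta})=-\frac{a(1-\alpha^we^{iw\theta})}{U(\theta)},\qquad U(\theta)=(1+\alpha)(1-\cos\theta)+i(1-\alpha)\sin\theta .$$
For $\theta\in J$,
$$0\le\tan\arg U(\theta)\le\frac2{W\theta}\le\frac{16}B<\alpha^w,\qquad 0.49\,\theta^2\le|U(\theta)|\le\sqrt2\,\theta^2 .$$
Across the chosen interval, $1-\alpha^we^{iw\theta}$ has modulus in $[1,2]$, and its argument moves from $0$ to $\arctan\alpha^w$. At some $\theta$, this argument therefore equals $\arg U(\theta)$. There $F(e^{i\theta})=-1/\lambda$, with
$$\lambda=\frac{|U(\theta)|}{a\,|1-\alpha^we^{iw\theta}|}\in\Big[\frac{0.49}{128},\frac{\sqrt2}{16}\Big]\subset\Big[\frac1{300},1\Big].$$
So $P_\lambda(e^{i\theta})=0$, and $|P_\lambda(re^{i\theta})|=O(1-r)$ as $r\to1$. This contradicts Lemma 4.6(a).

Step 3 gives $aW=B^2/W\le C^2/(W\alpha^{2w})$. Inserting this bound and that of Step 2 into Step 1 proves the theorem. ∎
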